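\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\usepackage{hyperref}

\newcommand\define[1]{\textbf{#1}}
\newcommand\pto{\nrightarrow}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\Z{\mathbb Z}
\newcommand\G{\mathcal G}
\renewcommand\H{\mathcal H}
\newcommand\D{\mathcal D}
\newcommand\K{\mathcal K}
\newcommand\B{\mathbf B}

\title{A representation theorem for morphisms\\ of affine open games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A morphism of open games, in the sense of Hedges, translates moves and payoffs along a pair of lenses while preserving best responses.
We study the translations that can occur between affine games, which have finitely many moves and strategies and handle real payoffs by rational affine maps.
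Once the finite part of a morphism is fixed, the real functions that can be read off its source lens form a convex $\Sigma^2_1$ set.
We prove that every convex $\Sigma^2_1$ set arises in this way, already for games with a single utility-maximising decision.
It follows that the existence of a morphism between two such games is $\Sigma^2_1$-complete, so that no effective calculus of diagrams can characterise it.
The problem is $\Sigma^1_1$-complete for continuous lenses and undecidable for semialgebraic lenses.
It is decidable for affine lenses, and also for games that do no arithmetic on payoffs.
As a worked example we give two one-player affine games that are related by a morphism if and only if the continuum hypothesis holds.
\end{abstract}

\section{Introduction}

Open games \cite{ghwz} are pieces of games with typed boundaries, across which moves travel forwards and payoffs travel backwards.
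Hedges \cite{hedges} made them into the objects of a category.
A morphism from $\G$ to $\H$ consists of a map of strategy profiles and a lens at each boundary, and it must preserve best responses.
It therefore carries equilibria of $\G$ to equilibria of $\H$, whatever payoffs the environment supplies.
The goals set out in that paper are to describe open games through their morphisms, and eventually to conduct game-theoretic arguments entirely in a calculus of surface diagrams.

Both goals lead to the question of what the morphisms between two given games are.
The lenses are part of a morphism, and each contains a function that converts payoffs of $\G$ into payoffs of $\H$.
To ask for a morphism is thus to ask for a system of payments under which $\H$ reproduces the behaviour of $\G$.
In this paper we study the question for \emph{affine games}.
These include everything that can be built from finite utility-maximising decisions by copying and adding payoffs.

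Fix the action of a morphism on the finite sets of moves and strategies.
Two restrictions on its payoff translations are then easy to see.
They form a convex set, and this set is $\Sigma^2_1$, meaning that it can be defined using one existential quantifier over sets of reals.
Our main result (theorem \ref{thm:games}) is a converse.
\emph{Every} convex $\Sigma^2_1$ set of functions $\R^d \to \R$ can be obtained by reading off one coordinate of the source lens, along an affine subspace, from the morphisms between two affine games.
Each of the two games needs only one decision.

In particular, the existence of a morphism between one-player affine games is $\Sigma^2_1$-complete.
Every sentence of second-order arithmetic is equivalent to an instance of it, and so is the continuum hypothesis.
No calculus with recursively enumerable derivations can produce exactly the pairs of games that are related by a morphism.
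The difficulty does not go away when pathological functions are excluded: the problem is $\Sigma^1_1$-complete for continuous lenses, and undecidable for semialgebraic ones.
It becomes decidable if the lenses are required to be affine, or if the games do no arithmetic on payoffs, as in the finite examples of \cite{hedges}.

The lower bounds concern \emph{finding} the lenses of a morphism.
Checking a candidate with given semialgebraic lenses is decidable.
They also use games with payoff wires on both boundaries, and we do not classify the case of a trivial source boundary.

We know of no earlier result on the existence problem for these morphisms.
A different notion of morphism is introduced in \cite{iterated}, and is not considered here.
For games with fixed numerical payoffs, isomorphism is a finite problem whose complexity is studied in \cite{gabarro}.
Tewolde and Conitzer \cite{tewolde} show that a separable payoff transformation preserving best responses in all normal form games must be positive affine.
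Our theorem shows how far lenses, which can combine several payoffs, are from that rigidity.
Outside game theory, the closest results are the undecidability of homomorphism problems for definable structures \cite{klin}, the decidability of orbit-finite linear programming \cite{orbit}, and the independence from ZFC of a learning problem \cite{bendavid}.
The statement of the main theorem is modelled on Matiyasevich's theorem \cite{matiyasevich}.
Its proof combines a linearisation in the style of Sherali and Adams \cite{sherali} with a compact support argument that goes back to Hewitt \cite{hewitt}.

\section{Lenses, open games and morphisms}

This section fixes notation for the definitions of \cite{hedges}.
We work in ZFC throughout.

\begin{definition}
A \define{lens} $\lambda : (X, S) \to (Y, R)$ is given by a \define{view} $v_\lambda : X \to Y$ and an \define{update} $u_\lambda : X \times R \to S$.
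The composite $\mu \circ \lambda$ has view $v_\mu \circ v_\lambda$ and update
\[ (x, q) \mapsto u_\lambda (x, u_\mu (v_\lambda (x), q)) \]
For $k : Y \to R$ we write $(k \circ \lambda) (x) = u_\lambda (x, k (v_\lambda (x)))$.
\end{definition}

\begin{definition}
An \define{open game} $\G : (X, S) \pto (Y, R)$ has
\begin{itemize}
\item a set $\Sigma (\G)$ of strategy profiles,
\item a lens $\G (\sigma) : (X, S) \to (Y, R)$ for each profile $\sigma$,
\item a best response relation $\B_\G (h, k) \subseteq \Sigma (\G)^2$ for each history $h \in X$ and continuation $k : Y \to R$.
\end{itemize}
\end{definition}

A lens is regarded as a game with one profile, which is always a best response to itself.
The \define{decision} $\D_{X, Y} : (X, 1) \pto (Y, \R)$ has the functions $X \to Y$ as its profiles and as its views, and $(\sigma, \sigma') \in \B (h, k)$ iff $\sigma' (h)$ maximises $k$.

In a sequential composite $\H \odot \G$ the profiles are pairs and the lenses are composed.
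The pair $(\sigma', \tau')$ is a best response to $(\sigma, \tau)$ at $(h, k)$ iff
\[ (\sigma, \sigma') \in \B_\G (h, k \circ \H (\tau)), \quad (\tau, \tau') \in \B_\H (v_{\G (\sigma)} (h), k) \]
In a parallel composite $\G_1 \otimes \G_2$ the profiles are pairs and the lenses act componentwise.
The first component is judged at the history $h_1$ and the continuation $y \mapsto k (y, v_{\G_2 (\sigma_2)} (h_2))_1$, and the second symmetrically.

\begin{definition}
Let $\G : (X, S) \pto (Y, R)$ and $\H : (X', S') \pto (Y', R')$.
A \define{morphism} $\G \to \H$ is a function $\pi : \Sigma (\G) \to \Sigma (\H)$ together with a \define{source lens} $s : (X', S') \to (X, S)$ and a \define{target lens} $t : (Y', R') \to (Y, R)$, such that
\begin{itemize}
\item[(M1)] $\G (\sigma) \circ s = t \circ \H (\pi \sigma)$ for all $\sigma$;
\item[(M2)] for all $h \in X'$ and $k : Y \to R$, if $(\sigma, \sigma') \in \B_\G (v_s (h), k)$ then $(\pi \sigma, \pi \sigma') \in \B_\H (h, k \circ t)$.
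\end{itemize}
We call $(\pi, v_s, v_t)$ the \define{shape} of the morphism.
\end{definition}

The view half of (M1) is a condition on the shape alone.
The update half says that for all $h \in X'$ and $r \in R$,
\begin{multline}\label{eq:update}
u_s (h, u_{\G (\sigma)} (v_s (h), r)) \\ = u_{\H (\pi \sigma)} (h, u_t (v_{\H (\pi \sigma)} (h), r))
\end{multline}

\section{Affine games}

\begin{definition}
A lens $(X, \R^a) \to (Y, \R^n)$ is \define{affine} if $X$ and $Y$ are finite and each $u (x, -)$ is an affine map with rational coefficients.
An open game $\G$ is \define{affine} if $\Sigma (\G)$ is finite, each $\G (\sigma)$ is affine, and each set
\[ \{ k \in (\R^n)^Y \mid (\sigma, \sigma') \in \B_\G (h, k) \} \]
is defined by finitely many weak affine inequalities with rational coefficients.

An affine lens or game is \define{ordinal} if each coordinate of each of these affine maps, and each side of each of these inequalities, is a single variable or a constant.
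\end{definition}

An affine game is a finite object, and can be the input to an algorithm.
The lenses of a morphism between affine games are not assumed to be affine.
We call a morphism affine, continuous or semialgebraic if $u_s$ and $u_t$ are so in their real arguments.
Here `semialgebraic' means definable without parameters in the ordered field $\R$.

\begin{proposition}
Decisions on finite sets are ordinal.
Affine games and ordinal games are each closed under $\odot$ and $\otimes$.
\end{proposition}

\begin{proof}
The inequalities of a decision are $k (\sigma' (h)) \geq k (y)$.
In a composite game, each component receives a continuation that is an affine function of $k$.
In the ordinal case, each coordinate of this continuation is a coordinate of $k$ or a constant.
Substituting it preserves the form of the inequalities, and the same applies to the updates.
\end{proof}

All of our lower bounds use games of the following kind.

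\begin{definition}
Let $o : J \to Y$ be a map from a finite set of actions to a finite set of outcomes.
For $j \in J$ let $P_j : \R^n \to \R$ and $C_j : \R^n \to \R^a$ be affine maps with integer coefficients.
The \define{one-player game} with these data is
\[ \lambda \odot (\D_{1, J} \otimes \mathrm{id}_{(1, \R^a)}) : (1, \R^a) \pto (Y, \R^n) \]
where $v_\lambda = o$ and $u_\lambda (j, r) = (P_j (r), C_j (r))$.
\end{definition}

The player picks an action $j$ and the environment answers with $r = k (o (j))$.
The player receives $P_j (r)$, and $C_j (r)$ is passed backwards.
An action is a best response, to any profile, exactly when it maximises $P_j (k (o (j)))$.

\begin{definition}
Let $\G$ and $\H$ be affine games with sources $(X, \R^a)$ and $(X', \R^{a'})$.
A \define{probe} consists of a history $h \in X'$ and rational affine maps $\iota : \R^d \to \R^a$ and $\omega : \R^{a'} \to \R$.
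The \define{readout} of a morphism $\G \to \H$ at this probe is the function
\[ \R^d \to \R, \qquad x \mapsto \omega (u_s (h, \iota (x))) \]
\end{definition}

To describe sets of readouts we use second-order arithmetic, whose variables range over natural numbers and subsets of $\N$.
Fix a computable enumeration $(q_n)$ of $\Q$.
We code a real $x$ by the set $\{ n \mid q_n < x \}$, and we code finite or countable sequences of sets by single sets in the usual way.
For $f : \R^d \to \R$ let $U_f \subseteq \mathcal P (\N)$ consist of the codes of the pairs $(x, n)$ with $q_n < f (x)$.

\begin{definition}\label{def:sigma}
Let $\varphi$ be a sentence of second-order arithmetic with two additional predicates $U$ and $A$ on sets.
It defines the set of those $f : \R^d \to \R$ such that $\varphi (U_f, A)$ holds for some $A \subseteq \mathcal P (\N)$.
A set of functions defined in this way is called $\Sigma^2_1$.
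If $U$ does not occur, we call $\exists A \, \varphi$ a $\Sigma^2_1$ \define{sentence}.
\end{definition}

\begin{proposition}\label{prop:upper}
Fix affine games $\G, \H$, a probe and a shape.
The readouts of the morphisms $\G \to \H$ of that shape form a convex $\Sigma^2_1$ set.
Moreover, the existence of a morphism $\G \to \H$ is expressed by a $\Sigma^2_1$ sentence computable from $\G$ and $\H$.
\end{proposition}

\begin{proof}
Treat the values of $u_s$ and $u_t$ as unknowns.
Each instance of \eqref{eq:update} is an affine equation between them.
The hypothesis of (M2) does not mention them, and its conclusion is a list of affine inequalities between them.
Hence the solutions form a convex set, and the readout depends affinely on the solution.

The pair $(u_s, u_t)$ can be coded by one set $A \subseteq \mathcal P (\N)$.
The axioms and the definition of the readout quantify only over reals and over finite sets.
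Finally, there are only finitely many shapes.
\end{proof}

\section{Schemes of linear inequalities}

We now introduce a notation in which pairs of games can be programmed.

\begin{definition}
A \define{scheme} consists of finitely many unknown functions $f_i : \R^{d_i} \to \R$ and finitely many \define{constraints}
\[ \forall r \in \R^n. \quad r \in S \implies c + \sum_j c_j f_{i_j} (A_j r) \geq 0 \]
The sum is finite, the $A_j$ are affine maps, and the \define{guard} $S$ is defined by finitely many weak affine inequalities.
All coefficients are integers.
A \define{solution} is a choice of arbitrary functions satisfying the constraints.
If one unknown $f$ is distinguished, the scheme \define{represents} the set of values that $f$ takes in its solutions.
\end{definition}

An equation stands for a pair of constraints, and a guard that is not written is $\R^n$.

One-player games can express every scheme.
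The reason is that (M1) supplies functional equations, in which the unknown $u_s$ is evaluated at several affine images of one vector.
All the inequalities can be concentrated in a single condition, which is then supplied by (M2).
Call $g : \R^n \to \R$ \define{sign-preserving} if $g (r) \geq 0$ whenever $r_1 \geq 0$, and $g (r) \leq 0$ whenever $r_1 \leq 0$.
This says that a player who may accept or decline an offer keeps every best response when the offer $r_1$ is replaced by $g (r)$.

\begin{proposition}\label{prop:equations}
From a scheme one can compute a scheme of unguarded equations, with additional unknowns including one called $g$, such that the solutions of the first scheme are the restrictions of those solutions of the second in which $g$ is sign-preserving.
Continuous solutions extend to continuous solutions, and semialgebraic ones to semialgebraic ones.
Each equation has at least two occurrences of unknowns, one of which has coefficient $\pm 1$.
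\end{proposition}

\begin{proof}
Deferred to the appendix.
\end{proof}

\begin{proposition}\label{prop:encoding}
From a scheme with a distinguished unknown $f$ one can compute one-player games $\G, \H$, with the same actions and outcomes, and a probe, such that:
\begin{itemize}
\item The readout of every morphism $\G \to \H$ is the value of $f$ in some solution.
\item Every solution gives a morphism $\G \to \H$ with readout $f$, whose shape consists of identity maps.
This morphism is continuous, or semialgebraic, if the solution is.
\end{itemize}
\end{proposition}

\begin{proof}
Deferred to the appendix.
\end{proof}

\section{Admissible guards}

The guards of a scheme are closed polyhedra.
In this section we show that much more complicated guards can be allowed at no cost.

\begin{definition}
A set $S \subseteq \R^d$ is \define{admissible} if there is a scheme with an unknown $e : \R^d \to \R$ such that $e = 0$ on $S$ in every solution, and there is a solution with $e > 0$ everywhere outside $S$.
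\end{definition}

\begin{proposition}\label{prop:guard}
A constraint $x \in S \implies E (x) \geq 0$ with an admissible guard can be replaced by finitely many ordinary constraints with additional unknowns, without changing the possible values of the original unknowns.
\end{proposition}

\begin{proof}
Take a fresh copy of a scheme for $S$, with its unknown $e$.
Add unknowns $a, b : \R^{d + 1} \to \R$ and the constraints
\begin{gather*}
a (x, 0) = e (x), \qquad a (x, t + 1) = 2 a (x, t) \\
b (x, t) = 2 b (x, t + 1) \\
E (x) + a (x, t) + b (x, t) \geq 0
\end{gather*}
If these hold and $x \in S$, then $E (x) + 2^{-n} b (x, 0) \geq 0$ for all $n \in \N$, so $E (x) \geq 0$.

Conversely suppose that $E \geq 0$ on $S$, and choose $e$ positive outside $S$.
Put $a (x, t) = 2^t e (x)$.
Put $b (x, t) = 0$ for $x \in S$, and $b (x, t) = 2^{-t} E (x)^2 / e (x)$ otherwise.
Outside $S$ we have $a + b \geq 2 \sqrt{ab} = 2 |E|$, so all the constraints hold.
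\end{proof}

\begin{proposition}\label{prop:closure}
Closed half-spaces with integer coefficients are admissible, and so is
\[ \mathrm{Mult} = \{ (n, x, y) \in \R^3 \mid n \in \Z, \ y = nx \} \]
Admissible sets are effectively closed under preimages by integer affine maps, binary intersections, binary unions, projections, and universal quantification over $\N$.
\end{proposition}

\begin{proof}
For a preimage use $e (x) = e_1 (Ax)$, and for an intersection use $e = e_1 + e_2$.

By proposition \ref{prop:guard} we may use admissible guards.
For a half-space, require $e = 0$ on it.
For a union, require $e = 0$ on each part.
For a projection of $S$, require $e (x) = 0$ whenever $(x, y) \in S$.
For $\mathrm{Mult}$, require
\[ e (0, x, 0) = 0, \qquad e (t + 1, x, y + x) = e (t, x, y) \]
In these four cases $e$ must vanish on the set in question, and the indicator function of its complement is a solution.

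Lastly let $T = \{ x \mid \forall n \in \N. \ (x, n) \in S \}$.
Require $0 \leq w \leq 1$, $e (x) = w (x, 0)$ and
\[ (x, t) \in S \implies 2 w (x, t) \leq w (x, t + 1) \]
For $x \in T$ this gives $0 \leq e (x) \leq 2^{-n}$ for all $n$.
For a solution that is positive outside $T$, let $w (x, t) = 2^{-m}$ where $m \in \N$ is least with $(x, t + m) \notin S$, and let $w (x, t) = 0$ if there is no such $m$.
\end{proof}

\begin{definition}
Consider variables of three sorts: natural numbers $n$, sets $Z \subseteq \N$ and reals $x$.
A condition is \define{arithmetical} if it is built from polynomial equations over $\N$ and the formulas $n \in Z$ and $q_n < x$, using Boolean connectives and quantifiers over $\N$.
An \define{arithmetical scheme} is like a scheme, except that its guards are arithmetical conditions and the arguments of its unknowns are real variables or set variables.
\end{definition}

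\begin{proposition}\label{prop:arithmetical}
From an arithmetical scheme with a distinguished unknown $f : \R^d \to \R$ one can compute a scheme representing the same set.
\end{proposition}

\begin{proof}
Deferred to the appendix.
\end{proof}

\section{The representation theorem}

Fix a $\Sigma^2_1$ set $\K$ of functions $\R^d \to \R$, defined by a sentence $\varphi$.
We add to $\varphi$ the assertion that $U = U_f$ for some function $f$, which is expressible in second-order arithmetic.
We first describe $\K$ by a colouring problem, and then linearise that problem.

A \define{statement} is a sentence in the language of definition \ref{def:sigma}, written with $\neg$, $\wedge$ and $\exists$, in which numbers and subsets of $\N$ may occur as parameters.
There are four kinds of \define{item}:
\begin{itemize}
\item each statement $\theta$;
\item a symbol $\mathrm w (\theta)$, for each statement $\theta = \exists n \, \psi (n)$;
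\item a symbol $\mathrm b (\theta, i)$, for each $\theta = \exists Z \, \psi (Z)$ and $i \in \N$;
\item a symbol $\mathrm d (\theta, W)$, for each $\theta = \exists Z \, \psi (Z)$ and $W \subseteq \N$.
\end{itemize}
An item is a finite expression with finitely many set parameters.
We code items injectively by subsets of $\N$, so that the syntactic operations are arithmetical.

\begin{definition}
A \define{colouring} of a set $D$ of items is a function $c : D \to \N$.
It is \define{lawful} if it satisfies every instance of the following laws whose items all belong to $D$.
\begin{itemize}
\item[(L1)] Statements and the items $\mathrm b (\theta, i)$ have colour $0$ or $1$, and $c (\varphi) = 1$.
An atomic statement not involving $U$ or $A$ is coloured by its truth value.
Also $c (\neg \theta) = 1 - c (\theta)$ and $c (\theta \wedge \theta') = c (\theta) c (\theta')$.
\item[(L2)] If an instance of an existential statement has colour $1$, then so does that statement.
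\item[(L3)] If $\theta = \exists n \, \psi (n)$ has colour $1$ and $c (\mathrm w (\theta)) = m$, then $c (\psi (m)) = 1$.
\item[(L4)] If $\theta = \exists Z \, \psi (Z)$ has colour $1$, $c (\psi (W)) = 0$ and $c (\mathrm d (\theta, W)) = i$, then $c (\mathrm b (\theta, i)) = 1$ iff $i \notin W$.
\end{itemize}
A colouring of all items is \define{total}.
\end{definition}

Each instance of a law involves at most four items.
Thus a total colouring is lawful iff its finite restrictions are, and lawfulness of a finite colouring is an arithmetical condition.

\begin{proposition}\label{prop:colourings}
For each lawful total colouring $c$ there are $f_c \in \K$ and $A \subseteq \mathcal P (\N)$ such that $c$ colours every statement by its truth value for $U_{f_c}$ and $A$.
Every element of $\K$ is of the form $f_c$.
\end{proposition}

\begin{proof}
Interpret $U$ and $A$ according to the colours of the atomic statements.
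We show by induction that colours are truth values.
Laws (L1)--(L3) cover every case except that of a statement $\theta = \exists Z \, \psi (Z)$ of colour $1$.
In that case let $W = \{ i \mid c (\mathrm b (\theta, i)) = 1 \}$.
If $c (\psi (W))$ were $0$ then (L4) would fail at $i = c (\mathrm d (\theta, W))$.
So $\psi (W)$ is true, and hence so is $\theta$.
Since $c (\varphi) = 1$, the predicate $U$ describes an element $f_c$ of $\K$.

Conversely suppose $\varphi (U_f, A)$ holds.
Colour statements by their truth values, and choose a witness for each true existential statement $\theta$.
Record a numerical witness in $\mathrm w (\theta)$.
Record a set witness in the items $\mathrm b (\theta, i)$, and for every other set $W$ let $\mathrm d (\theta, W)$ name a position at which $W$ differs from the witness.
Give all remaining items colour $0$.
\end{proof}

A \define{test} $\xi$ is a finite set $D$ of items together with a function $\N^D \to \Q$.
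Each test can be coded by a subset of $\N$, and determines a function on total colourings.
Tests may grow arbitrarily fast, and this will be essential.

For $x \in \R^d$ and $m \geq 1$, let $\theta_{x, m}$ be the statement $\exists n \, (|q_n - f (x)| \leq 1/m)$, written in terms of $U$.
Let $\xi_{x, m}$ be the test that sends $c$ to $q_n$, where $n = c (\mathrm w (\theta_{x, m}))$.
For a lawful total colouring, (L3) gives
\begin{equation}\label{eq:approx}
|\xi_{x, m} (c) - f_c (x)| \leq 1/m
\end{equation}

\begin{definition}
The arithmetical scheme $\mathbf S_\varphi$ has the unknown $f$, an unknown $L$ applied to codes of tests, and the following constraints.
\begin{itemize}
\item[(S1)] $L (\xi) + L (\eta) = L (\zeta)$ whenever $\xi + \eta = \zeta$ as functions on total colourings.
\item[(S2)] $L (\xi) = 1$ whenever $\xi$ is constantly $1$.
\item[(S3)] $L (\xi) \geq 0$ whenever $\xi$ is a test on $D$ that is nonnegative on all lawful colourings of $D$.
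\item[(S4)] $L (\xi_{x, m} - 1/m) \leq f (x) \leq L (\xi_{x, m} + 1/m)$ for all $x$ and $m$.
\end{itemize}
\end{definition}

The guards are arithmetical because a colouring of a given finite set of items is a finite tuple of numbers.
In (S4) the argument of $L$ is a set variable, and the guard says that it codes the test displayed.
By (S1)--(S3), $L (\xi)$ depends only on the function determined by $\xi$, and $L$ is $\Q$-linear and monotone.

We think of $L$ as an expected value over colourings.
The danger is that it could satisfy all the local constraints without being an average of total colourings.
The next two propositions exclude this.

\begin{proposition}\label{prop:support}
Let $L$ satisfy (S1)--(S3).
There is a nonempty set $\Omega$ of lawful total colourings, compact in the product topology, such that $L (\xi) \geq 0$ for every test $\xi$ that is nonnegative on $\Omega$.
\end{proposition}

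\begin{proof}
Fix an item $p$.
We claim that for some $N (p) \geq 1$, $L$ is zero on all nonnegative tests on $\{ p \}$ that vanish on colours below $N (p)$.
Otherwise, after scaling, there is for each $N \geq 1$ such a test $\eta_N$ vanishing below $N$ with $L (\eta_N) \geq 1$.
The sum $\eta = \sum_N \eta_N$ is finite at each colour, so it is a test.
By monotonicity $L (\eta)$ exceeds every integer, which is impossible.

Call a colouring \emph{small} if $c (p) < N (p)$ throughout its domain.
Suppose that a test $\xi$ on $D$ vanishes on small colourings.
We show that $L (\xi) = 0$.
Let $N^*$ be an upper bound for $N$ on $D$.
For $p \in D$ define a test on $\{ p \}$ by $\eta_p (n) = 0$ if $n < N (p)$, and otherwise
\[ \eta_p (n) = \max \{ |\xi (c)| : c \in \{ 0, \ldots, n + N^* \}^D \} \]
If $c$ is not small, choose $p$ with $c (p) \geq N (p)$ and with $c (p)$ as large as possible.
Then $|\xi (c)| \leq \eta_p (c (p))$.
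Hence $|\xi| \leq \sum_p \eta_p$ everywhere, and so $L (\xi) = 0$.

The small total colourings form a compact space by Tychonoff's theorem.
Let $\Omega$ be the closed subspace of lawful ones, and let $\xi$ be nonnegative on $\Omega$.
For each finite set $D$ containing the items of $\xi$, consider the small total colourings that are lawful on $D$ and have $\xi (c) < 0$.
These sets are closed, they decrease as $D$ grows, and their intersection is empty.
So the set is empty for some $D$.
Let $\xi'$ be the test on this $D$ that equals $\xi$ on small colourings and is zero elsewhere.
Then $L (\xi') \geq 0$ by (S3), and $L (\xi - \xi') = 0$ by the previous paragraph.
Thus $L (\xi) \geq 0$.

If $\Omega$ were empty this would apply to $\xi = -1$, contradicting (S2).
\end{proof}

\begin{proposition}\label{prop:finite}
If $\Omega$ is a compact set of lawful total colourings, then $\{ f_c \mid c \in \Omega \}$ is finite.
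\end{proposition}

\begin{proof}
Otherwise choose a sequence of distinct functions in this set, and then a sequence of points $(x_j)_{j \in \N}$ on which any two of them differ somewhere.
For each $W \subseteq \N$ there is a statement $\theta_W$, with $W$ and the code of $(x_j)$ as parameters, saying that $W$ is the code of the sequence $(f (x_j))_{j \in \N}$.
The sets $\{ c \mid c (\theta_W) = 1 \}$ are open, and they cover $\Omega$ by proposition \ref{prop:colourings}.
Finitely many of them cover $\Omega$.
So only finitely many sequences $(f_c (x_j))_j$ occur, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:schemes}
The scheme $\mathbf S_\varphi$ represents the convex hull of $\K$.
Consequently, a set of functions $\R^d \to \R$ is represented by a scheme if and only if it is convex and $\Sigma^2_1$.
\end{theorem}

\begin{proof}
For a lawful total colouring $c$, taking $f = f_c$ and $L (\xi) = \xi (c)$ gives a solution, by \eqref{eq:approx}.
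Since solutions form a convex set, the represented set contains the convex hull of $\K$.

Conversely let $(f, L)$ be a solution, and take $\Omega$ from proposition \ref{prop:support}.
By proposition \ref{prop:finite}, the convex hull $C$ of $\{ f_c \mid c \in \Omega \}$ is the convex hull of a nonempty finite subset of $\K$.
In particular it is closed in the topology of pointwise convergence.
Suppose $f \notin C$.
Then there are points $x_1, \ldots, x_l$ on which $f$ agrees with no element of $C$.
Separating a point from a polytope in $\R^l$, we find rationals $a_0, \ldots, a_l$ and $\varepsilon > 0$ with
\[ a_0 + \sum_i a_i f (x_i) < -\varepsilon, \qquad a_0 + \sum_i a_i f_c (x_i) > \varepsilon \]
for all $c \in \Omega$.
Choose $m > \sum_{i \geq 1} |a_i| / \varepsilon$, and let
\[ \xi = a_0 + \sum_i a_i \xi_{x_i, m} \]
By \eqref{eq:approx} this test is positive on $\Omega$, so $L (\xi) \geq 0$.
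But (S4) gives $|L (\xi_{x_i, m}) - f (x_i)| \leq 1/m$, so $L (\xi) < 0$.
Hence $f \in C$.

If $\K$ is convex, proposition \ref{prop:arithmetical} now gives a scheme representing $\K$.
That represented sets are convex and $\Sigma^2_1$ follows as in proposition \ref{prop:upper}.
\end{proof}

\begin{theorem}[Representation]\label{thm:games}
For a set $\K$ of functions $\R^d \to \R$ the following are equivalent:
\begin{enumerate}
\item $\K$ is convex and $\Sigma^2_1$.
\item $\K$ is the set of readouts, at some probe, of the morphisms of some fixed shape between two affine games.
\end{enumerate}
In this case the games can be taken to be one-player games, computable from a definition of $\K$, for which $\K$ is also the set of readouts of all morphisms.
\end{theorem}

\begin{proof}
One direction is proposition \ref{prop:upper}.
For the other, apply proposition \ref{prop:encoding} to the scheme given by theorem \ref{thm:schemes}.
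\end{proof}

For example, there are two one-player games whose morphisms read out exactly the strictly increasing, strictly concave functions.
There are other pairs for the polynomials, for the smooth functions and for the Lebesgue measurable functions.
Each of these classes is convex and can be defined by quantifying over reals.

\begin{corollary}\label{cor:complete}
From a $\Sigma^2_1$ sentence one can compute one-player games $\G, \H$ such that the sentence is equivalent, provably in ZFC, to the existence of a morphism $\G \to \H$.
Hence the existence of morphisms between affine games is $\Sigma^2_1$-complete under computable many-one reductions.
\end{corollary}

\begin{proof}
Read the sentence as a definition of a set $\K$ in which $U$ does not occur.
Then $\K$ contains all functions if the sentence is true and is empty otherwise, so it is convex in either case.
Apply theorem \ref{thm:games}.
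The upper bound is proposition \ref{prop:upper}.
\end{proof}

\begin{corollary}
The set of pairs of one-player games $(\G, \H)$ admitting a morphism $\G \to \H$ is not definable in second-order arithmetic.
In particular, neither it nor its complement is recursively enumerable.
\end{corollary}

\begin{proof}
Every sentence of second-order arithmetic is a $\Sigma^2_1$ sentence.
By corollary \ref{cor:complete}, a definition of this set would give a definition of truth for second-order arithmetic within itself, contradicting Tarski's undefinability theorem.
\end{proof}

Thus any sound calculus of surface diagrams with recursively enumerable derivations must miss some pair of one-player games that is related by a morphism, however it chooses to describe lenses.

\section{Restricted lenses and ordinal games}

There are two natural ways to make the problem easier: to restrict the morphisms, and to restrict the games.
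Recall that $\Sigma^1_1$ is the class of properties defined by one existential quantifier over subsets of $\N$, followed by an arithmetical condition.

\begin{theorem}\label{thm:regular}
For pairs of affine games:
\begin{enumerate}
\item The existence of an affine morphism is decidable.
\item The existence of a semialgebraic morphism is recursively enumerable and undecidable.
\item The existence of a continuous morphism is $\Sigma^1_1$-complete.
\end{enumerate}
The lower bounds hold for one-player games, even under the promise that there is either a morphism of the stated kind or no morphism at all.
\end{theorem}

\begin{proof}
Deferred to the appendix.
\end{proof}

Because of the promise, the problem is undecidable for every class of lenses containing the semialgebraic ones, and $\Sigma^1_1$-hard for every class containing the continuous ones.

For ordinal games no restriction on morphisms is needed.
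The \define{order type} of a real vector over a finite set $C \subseteq \R$ records the results of all comparisons among its coordinates and the elements of $C$.

\begin{theorem}\label{thm:ordinal}
Let $\G$ and $\H$ be ordinal games, and let $C_\G$ and $C_\H$ be nonempty finite sets of rationals containing their respective constants.
If there is a morphism $\G \to \H$, then there is one of the same shape whose updates have all their coordinates in $C_\H$, and depend on their real argument only through its order type over $C_\G$.
Hence the existence of morphisms between ordinal games is decidable.
\end{theorem}

\begin{proof}
Fix the shape of a morphism.
Form a directed graph with a vertex for each element of $C_\H$, and a vertex for each coordinate of each unknown value $u_s (h, r)$ and $u_t (y, r)$.
Since $\H$ is ordinal, \eqref{eq:update} and (M2) amount to a set of inequalities $z \geq z'$ between vertices.
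Draw an edge from $z$ to $z'$ for each of them.

Assign to each vertex the largest element of $C_\H$ reachable from it, or $\min C_\H$ if there is none.
A constant is assigned its own value, because the inequalities have a solution.
Values do not increase along edges, so the assignment defines a morphism.

An increasing bijection of $\R$ fixing $C_\G$ acts on the graph, by acting on the arguments $r$ and leaving the constant vertices in place.
It preserves edges because $\G$ is ordinal, and so it preserves the assignment.
Any two vectors of the same order type are related by such a bijection.

There are finitely many candidates of the stated form.
They are semialgebraic, so each can be checked by Tarski's decision procedure for the real field \cite{tarski}.
\end{proof}

\section{Example: The continuum hypothesis}

We finish with an instance of corollary \ref{cor:complete} that is small enough to write down without the general construction.
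Consider the scheme with unknowns $F : \R^2 \to \R$ and $K, M : \R^3 \to \R$, and with the following constraints for all $x, y$ and all $t \geq 0$:
\begin{gather}
F (x, y) \leq F (x, y + t), \qquad K (x, y, t) \geq 0 \label{eq:ch1} \\
K (x, y, t) \leq F (x, y + t) - 2 F (x, y) + F (x, y - t) \label{eq:ch2} \\
K (x, y, 2t) = 2 K (x, y, t) \label{eq:ch3} \\
M (x, y, t) = 2 M (x, y, 2t) \label{eq:ch4}
\end{gather}
For $t \geq 1$ we also require
\begin{equation}\label{eq:ch5}
K (x, y, t) + K (y, x, t) + M (x, y, t) \geq 1
\end{equation}

These constraints say that each $F (x, -)$ is convex, and that for any $x$ and $y$, either $F (x, -)$ has a corner at $y$ or $F (y, -)$ has a corner at $x$.
This is a linear form of Sierpi\'nski's decomposition of the plane \cite{sierpinski}.

\begin{proposition}
This scheme has a solution if and only if $2^{\aleph_0} = \aleph_1$.
\end{proposition}

\begin{proof}
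Take a solution.
By \eqref{eq:ch1} and \eqref{eq:ch2}, each $F (x, -)$ is monotone and midpoint convex.
A locally bounded midpoint convex function is convex \cite{kuczma}, so $F (x, -)$ is differentiable outside a countable set.
Let $C_x = \{ y \mid K (x, y, 1) > 0 \}$.
For $t = 2^{-j}$, the right hand side of \eqref{eq:ch2} is at least $t K (x, y, 1)$ by \eqref{eq:ch3}.
Thus $F (x, -)$ is not differentiable at any point of $C_x$, and $C_x$ is countable.

If $y \notin C_x$ and $x \notin C_y$, then \eqref{eq:ch3}--\eqref{eq:ch5} at $t = 2^j$ give $2^{-j} M (x, y, 1) \geq 1$ for all $j \in \N$, which is impossible.
Now take a set $X \subseteq \R$ of size $\aleph_1$.
For each real $y$ there is some $x \in X \setminus C_y$, and then $y \in C_x$.
Hence $\R = \bigcup_{x \in X} C_x$ has size $\aleph_1$.

Conversely, let $\preceq$ be a well-ordering of $\R$ of type $\omega_1$.
For each $x$ choose weights $w_x (y)$, positive for the countably many $y \preceq x$ and zero otherwise, with $\sum_y w_x (y) (1 + |y|) < \infty$.
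Put
\begin{align*}
F (x, z) &= \sum_y w_x (y) \max (z - y, 0) \\
K (x, y, t) &= t \, w_x (y) \\
M (x, y, t) &= \frac{1}{t (w_x (y) + w_y (x))} \quad (t > 0)
\end{align*}
and $M (x, y, t) = 0$ for $t \leq 0$.
Every summand of $F$ is nondecreasing and convex, and the summand for $y$ contributes exactly $t \, w_x (y)$ to the right hand side of \eqref{eq:ch2}.
The left hand side of \eqref{eq:ch5} has the form $a + 1/a$ with $a > 0$.
The remaining constraints are immediate.
\end{proof}

The scheme has three real variables, so the construction in the appendix turns it into one-player games
\[ \G : (1, \R^6) \pto (Y, \R^5), \qquad \H : (1, \R^2) \pto (Y, \R^{N + 1}) \]
for a finite set $Y$ and a number $N$.
In each game the player receives $0$ from every action but one.

\begin{corollary}
There is a morphism $\G \to \H$ if and only if the continuum hypothesis holds.
\end{corollary}

By the theorems of G\"odel and Cohen \cite{jech}, if ZFC is consistent then it neither proves nor refutes the existence of this morphism.

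\onecolumn
\appendix

We write $t^+ = \max (t, 0)$, $t^- = \max (-t, 0)$ and $\Lambda (t) = (1 - |t|)^+$.
Thus $\Lambda (0) = 1$, and $\Lambda$ vanishes at all other integers.

\begin{proof}[Proof (proposition \ref{prop:equations})]
By adding unused variables and trivial inequalities, we may assume that all constraints use the same tuple of variables $r$, and that every guard contains at least one inequality.
Write a constraint as
\[ \ell_1 (r) \geq 0 \wedge \cdots \wedge \ell_l (r) \geq 0 \implies E (r) \geq 0 \]
and put $\ell_0 = 1$.
Choose integers $m_0, \ldots, m_l$, distinct from each other and from those chosen for the other constraints.
Replace the constraint by the equation
\[ E (r) = \sum_{j = 0}^l g (\ell_j (r), m_j, r) \]
This has at least two occurrences of unknowns with coefficient $\pm 1$.
If $g$ is sign-preserving then the equation implies the constraint.

Conversely take a solution of the original scheme.
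For the constraint above define
\[ e_0 = E^+, \qquad e_j = - E^- \, \frac{\ell_j^-}{\ell_1^- + \cdots + \ell_l^-} \quad (1 \leq j \leq l) \]
with $e_j = 0$ for $j \geq 1$ where the denominator vanishes.
At such points the guard holds, so $E^- = 0$.
It follows that $\sum_{j = 0}^l e_j = E$ everywhere.
Also $e_j \ell_j \geq 0$, and $e_j = 0$ wherever $\ell_j = 0$.
Define
\[ g (t, z, r) = \sum \Lambda (z - m_j) \, e_j (r) \, \min \left( 1, \left( t / \ell_j (r) \right)^+ \right) \]
where the sum is over all constraints and all $j$, and a term with $\ell_j (r) = 0$ is taken to be zero.
Every nonzero term has the sign of $t$, so $g$ is sign-preserving.
Moreover $g (\ell_j (r), m_j, r) = e_j (r)$, so the equations hold.

If the solution is semialgebraic then so is $g$.
Suppose it is continuous.
For $j \geq 1$ the bound $|e_j| \leq E^-$ shows that $e_j$ is continuous where the denominator vanishes, and hence everywhere.
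Each term of $g$ is bounded in absolute value by $|e_j (r)|$, so it is continuous where $\ell_j (r) = 0$, and hence everywhere.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:encoding})]
Apply proposition \ref{prop:equations}.
Choose $n$ at least as large as every arity and as the number of variables.
By padding arguments with zeros, we may assume that all unknowns are defined on $\R^n$ and that every equation ranges over $r \in \R^n$.
Solutions are transferred in one direction by restriction, and in the other by ignoring the new coordinates.

Next replace each occurrence of an unknown by a fresh unknown, and add an equation saying that the two agree at every $r$.
Call the resulting unknowns $f_0, \ldots, f_N$, where $f_0 = g$.
Each equation $y$ now has the form
\[ \sum_{i \in S_y} c_{i, y} \, f_i (A_{i, y} r) = c_y \]
where the sets $S_y \subseteq \{ 0, \ldots, N \}$ are pairwise distinct and have at least two elements.
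Some $c_{i, y}$ is $\pm 1$.
Solving for that coordinate gives an integer affine retraction $\rho_y$ of $\R^{N + 1}$ onto the hyperplane $\{ w \mid \sum_{i \in S_y} c_{i, y} w_i = c_y \}$.
Fix one of the added equations of the form $f_0 (r) = f_{i_0} (r)$, and call it $y_0$.

For each $i$ introduce a positive number of new symbols $y$, called the \emph{leaves} of $i$, with $S_y = \{ i \}$ and with $A_{i, y}$ and $\rho_y$ identity maps.
Let $Y$ consist of the equations and the leaves.
Choose the numbers of leaves so that the degrees $|\{ y \in Y \mid i \in S_y \}|$ are different for different $i$.

Both games have the set of actions $J = \{ (i, y) \mid y \in Y, \ i \in S_y \}$, with $o (i, y) = y$.
We call $i$ the \emph{tag} of $(i, y)$, and write $j_0 = (0, y_0)$.
The games are
\begin{align*}
\G &: (1, \R^{1 + n}) \pto (Y, \R^n), & C_{(i, y)} (r) &= (i, A_{i, y} r), & P_{j_0} (r) &= r_1 \\
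\H &: (1, \R^2) \pto (Y, \R^{N + 1}), & C'_{(i, y)} (w) &= (i, \rho_y (w)_i), & P'_{j_0} (w) &= \rho_{y_0} (w)_0
\end{align*}
with $P_j = 0$ and $P'_j = 0$ for $j \neq j_0$.
In either game, $j_0$ is optimal iff its payoff is nonnegative, and any other action is optimal iff the payoff of $j_0$ is nonpositive.

A morphism $\G \to \H$ consists of maps $\pi : J \to J$ and $v = v_t : Y \to Y$, together with functions $F = u_s (*, -) : \R^{1 + n} \to \R^2$ and $V_y = u_t (y, -) : \R^n \to \R^{N + 1}$.
Axiom (M1) says that for all $(i, y) \in J$ and $r \in \R^n$,
\begin{equation}\label{eq:m1}
v (o (\pi (i, y))) = y, \qquad F (i, A_{i, y} r) = C'_{\pi (i, y)} \left( V_{o (\pi (i, y))} (r) \right)
\end{equation}
Axiom (M2) says that if $j$ is optimal in $\G$ for $k$, then $\pi (j)$ is optimal in $\H$ for $y \mapsto V_y (k (v (y)))$.
If the distinguished unknown is $f_i$, we take the probe whose readout is $x \mapsto F (i, x, 0, \ldots, 0)_2$.

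Suppose that the $f_i$ solve the equations and $f_0$ is sign-preserving.
Let $\pi$ and $v$ be identities, and put
\[ F (z, x) = \Big( z, \ \sum_i \Lambda (z - i) f_i (x) \Big), \qquad V_y (r)_i = \begin{cases} f_i (A_{i, y} r) & \text{if } i \in S_y \\ 0 & \text{otherwise} \end{cases} \]
Then $\rho_y$ fixes $V_y (r)$, so \eqref{eq:m1} holds.
If $k (y_0) = r$, the payoff of $j_0$ is $r_1$ in $\G$ and $f_0 (r)$ in $\H$, so (M2) holds.
This morphism has the required readout, and it is continuous or semialgebraic if the $f_i$ are.

Now take an arbitrary morphism.
We first determine its shape.
By \eqref{eq:m1} the map $v$ is surjective, hence bijective.
Writing $\beta = v^{-1}$, we have $o (\pi (i, y)) = \beta (y)$.
Applying \eqref{eq:m1} to a leaf of $i$ shows that the first coordinate of $F (i, r)$ does not depend on $r$.
Call it $\tau (i)$.
Applying \eqref{eq:m1} to any action with tag $i$ then gives
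\[ \pi (i, y) = (\tau (i), \beta (y)) \]

The map $\tau$ is surjective.
Indeed, let $y$ be a leaf of $i$.
Any action with outcome $\beta^{-1} (y)$ is sent to the only action with outcome $y$, and that action has tag $i$.
So $\tau$ is a bijection.
Then $\pi$ is an injective map from the finite set $J$ to itself, and is a bijection too.
It follows that $\tau$ preserves degrees, and so is the identity.
Therefore $S_{\beta (y)} = S_y$ for all $y$.
This implies that $\beta$ fixes every equation, and that $\pi$ fixes every action whose outcome is an equation.

Put $f_i (x) = F (i, x)_2$.
For an equation $y$ and $i \in S_y$, \eqref{eq:m1} now reads $f_i (A_{i, y} r) = \rho_y (V_y (r))_i$.
Since $\rho_y$ takes values in the hyperplane of $y$, the equation holds.

Finally, given $r$, choose $k$ with $k (y_0) = r$.
The payoff of $j_0$ in $\H$ is $\rho_{y_0} (V_{y_0} (r))_0 = f_0 (r)$.
If $r_1 \geq 0$ then $j_0$ is optimal in $\G$, hence in $\H$, so $f_0 (r) \geq 0$.
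If $r_1 \leq 0$ then $(i_0, y_0)$ is optimal in $\G$, hence in $\H$, so $f_0 (r) \leq 0$.
Thus $f_0$ is sign-preserving, and we obtain a solution of the original scheme whose distinguished unknown is the readout.
\end{proof}

\begin{proof}[Proof (proposition \ref{prop:arithmetical})]
We use proposition \ref{prop:closure} throughout.
The set $\Z$ is a projection of $\mathrm{Mult}$, so $\Z$ and $\N$ are admissible, and we may quantify existentially over them.
Strict inequalities are admissible, because $x > 0$ iff $nx \geq 1$ for some $n \in \N$.
Using $\mathrm{Mult}$ and projections to name intermediate values, polynomial equations over $\N$ and their negations are admissible.
By moving negations inwards, every arithmetical relation on $\N$ is admissible.

Associate to a real $z$ the set
\[ \operatorname{dec} (z) = \{ n \in \N \mid \lfloor 3^{n + 1} z \rfloor \equiv 1 \pmod 3 \} \]
This map has the section $\operatorname{enc} (Z) = \sum_{n \in Z} 3^{-n - 1}$.
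For $n \in \N$, the conditions $n \in \operatorname{dec} (z)$ and $n \notin \operatorname{dec} (z)$ say respectively that there are integers $m, j$ with $m = 3^{n + 1}$ and
\[ 3j + 1 \leq mz < 3j + 2, \qquad \text{or} \qquad 3j - 1 \leq mz < 3j + 1 \]
So both are admissible.
Writing $q_n = a/b$ with $b > 0$, the condition $q_n < x$ and its negation become $a < bx$ and $a \geq bx$, and these are admissible too.
By induction, every arithmetical guard becomes admissible when each set variable $Z$ is replaced by $\operatorname{dec} (z)$ for a real variable $z$.

Make this replacement in the guards, and let the unknowns take $z$ as an argument in place of $Z$.
A solution of the arithmetical scheme gives a solution of the new system by composing with $\operatorname{dec}$ in those arguments.
Conversely, a solution of the new system gives one of the arithmetical scheme by composing with $\operatorname{enc}$.
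Neither operation changes $f$.
Finally remove the admissible guards by proposition \ref{prop:guard}.
All of these steps are effective.
\end{proof}

\begin{proof}[Proof (theorem \ref{thm:regular})]
We begin with the upper bounds.
There are finitely many shapes, so we may fix one.

For affine updates, \eqref{eq:update} is a finite system of rational linear equations in their coefficients.
The hypothesis of each instance of (M2) is a rational polyhedron, for which one can compute finitely many rational generating points and rays.
An affine inequality holds on the polyhedron iff it holds at the points and its linear part is nonnegative on the rays.
So (M2) is a finite system of rational linear inequalities in the coefficients, and part 1 follows.

For semialgebraic updates, enumerate the possible defining formulas and check the axioms by Tarski's procedure \cite{tarski}.

A continuous update is coded by its values at rational points together with a modulus of continuity on each bounded cube.
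Being such a code is an arithmetical condition.
The rational points of a rational polyhedron are dense in it, so the axioms need only be checked at rational points.
Hence the existence of a continuous morphism is $\Sigma^1_1$.

For the lower bounds we use counter machines \cite{minsky}, extended by an instruction that replaces the first counter by an arbitrary natural number.
A machine with $d$ counters starts in a state $q_0$ with all counters zero.
We construct a scheme with an unknown $f_q : \R^d \to \R$ for each state $q$, and the constraint $f_{q_0} (0) \geq 1$.
The other constraints depend on the instruction at $q$, and are all guarded by nonnegativity of their variables.
Let $\delta_i$ be the $i$th unit vector, and let $x^{(i)}$ be $x$ with its $i$th coordinate replaced by $0$.
\begin{itemize}
\item Halt: $f_q (x) \leq 0$.
\item Increment counter $i$ and go to $q'$: $f_q (x) \leq f_{q'} (x + \delta_i)$.
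\item Go to $q'$ if counter $i$ is zero, and otherwise decrement it and go to $q''$: $f_q (x^{(i)}) \leq f_{q'} (x^{(i)})$ and $f_q (x + \delta_i) \leq f_{q''} (x)$.
\item Guess the first counter and go to $q'$: writing $x = (n, z)$, and using new unknowns $T_q$ and $M_q$,
\begin{gather*}
f_q (n, z) \leq T_q (0, z), \qquad T_q (n, z) \leq f_{q'} (n, z) + T_q (n + 1, z) \\
T_q (n, z) \leq M_q (n, z), \qquad M_q (n, z) = 2 M_q (n + 1, z)
\end{gather*}
\end{itemize}

In any solution, a configuration $(q, x)$ with $f_q (x) > 0$ has a successor with the same property.
For a guess this follows from
\[ f_q (n, z) \leq \sum_{m < l} f_{q'} (m, z) + 2^{-l} M_q (0, z) \qquad \text{for all } l \in \N \]
and for the other instructions it is immediate.
So if the scheme has a solution then the machine has an infinite run.

Conversely fix an infinite run.
On $\N^d$, let $f_q$ be the indicator function of the set of $x$ for which the run visits $(q, x)$.
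Suppose $q$ is a guessing state and the run visits some $(q, (n, z))$.
Let $m$ be least such that it visits $(q', (m, z))$, and for all $n' \in \N$ put $M_q (n', z) = 2^{m - n'}$, with $T_q (n', z) = 1$ for $n' \leq m$ and $T_q (n', z) = 0$ for $n' > m$.
For other $z$, let $T_q$ and $M_q$ vanish.
The constraints then hold at all points of $\N^d$.

Extend each of these functions $f$ by zero to $\Z^d$, and then to $\R^d$ by the Lov\'asz extension \cite{lovasz}
\[ \hat f (x) = \int_0^1 f (\lfloor x_1 + t \rfloor, \ldots, \lfloor x_d + t \rfloor) \, dt \]
This function is continuous, and it is affine on each of the simplices into which the unit cubes are cut by ordering the fractional parts of the coordinates.
For $0 \leq t < 1$, the map $a \mapsto \lfloor a + t \rfloor$ fixes $0$, commutes with adding $1$, and preserves nonnegativity.
Every argument in the scheme has coordinates of the form $0$, $x_i$ or $x_i + 1$.
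Integrating the constraints therefore shows that the extended functions are a continuous solution.
If the machine makes no guesses and the run visits only finitely many configurations, this solution has finitely many affine pieces with rational coefficients, so it is semialgebraic.

The existence of an infinite branch in a recursive subtree of $\N^{<\omega}$ is $\Sigma^1_1$-complete \cite{rogers}.
Given such a tree, take a machine that guesses the successive entries of a branch and halts if it leaves the tree.
By proposition \ref{prop:encoding} we obtain one-player games that have a continuous morphism if the tree has an infinite branch, and no morphism otherwise.
This proves part 3.

The Turing machines that accept the empty input are recursively inseparable from those that halt and reject it \cite{rogers}.
Simulate a Turing machine by a counter machine without guesses, which halts on rejection and repeats a single configuration forever on acceptance.
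The resulting one-player games have a semialgebraic morphism in the accepting case, and no morphism in the rejecting case.
This proves part 2.
\end{proof}

\end{document}
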